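# Sharp Maximum Bias Bounds for Generalized Linear Models With a Known Distribution of the Regressors

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Bergesio and Yohai bounded the maximum asymptotic bias of their projection estimator by that of a one-parameter initial estimator, times a factor that is at least two and may be infinite. We lower this factor for the class of initial M-estimators that they propose. Suppose that the distribution of the regressors and the contamination fraction $\varepsilon$ are known. For binary regression with a symmetric log-concave link density we obtain the factor one, for every $\varepsilon<1/2$ and every distribution of the regressors. With subexponential regressors and a bounded coefficient vector, a polynomial-time estimator attains this bound with $\varepsilon$ replaced by $\varepsilon+\delta$, for any fixed $\delta>0$. For any smooth generalized linear model, under moment conditions and with a bounded coefficient vector, we obtain the factor $1+o(1)$ as $\varepsilon\to0$, uniformly in the number $p$ of regressors. That estimator is minimax to first order, runs in polynomial time, and needs $p/\varepsilon^2$ observations up to constant and logarithmic factors. If $\varepsilon$ is unknown, the factor is $\sqrt2+o(1)$. For logistic regression we also give a functional with factor two that uses neither $\varepsilon$ nor the distribution of the regressors.

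KEY WORDS: binary regression, minimax bias, one-step estimators, polynomial time.

## 1. INTRODUCTION

Suppose that the regressors $\mathbf x\in R^p$ have distribution $G_0$ and that, given $\mathbf x$, the response $y$ has density $f(y,\beta_0'\mathbf x)$, where

$$f(y,u)=\exp\{m(u)y-\Lambda(u)\},\qquad u\in R. \tag{1}$$

The densities are relative to a measure $dy$ that is not concentrated at one point, and the link has been absorbed into $m$. We assume that $m$ has a continuous positive derivative and takes values in the interior of the natural parameter space. This generalized linear model (GLM) includes logistic, probit and Poisson regression, and normal regression with known variance. We write $H_\beta$ for the distribution of $(y,\mathbf x)$ when the coefficient is $\beta$. The data come from some member of

$$\mathcal V(H_{\beta_0},\varepsilon)=\{(1-\varepsilon)H_{\beta_0}+\varepsilon\widetilde H:\ \widetilde H\text{ arbitrary}\},\qquad 0<\varepsilon<1/2 .$$

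Bergesio and Yohai (2011) extended to this model the projection estimators of Maronna and Yohai (1993). They start from an estimator $T_0$ for a model with one unknown parameter. Let $B_0(\varepsilon)$ be the maximum bias of $T_0$ in the least favorable direction, as defined in Section 2. Their Theorem 3 states that the maximum bias of the projection functional $\mathbf T$ satisfies

$$B(\mathbf T,\varepsilon)\le\Big(1+\frac{d^+}{d^-}\Big)B_0(\varepsilon). \tag{2}$$

Here $d^+$ and $d^-$ are the largest and smallest values, under contamination, of a scale of the projections of $\mathbf x$. For standard normal regressors and the MAD scale, the factor in (2) is 2.13, 2.29, 2.81 and 3.91 at $\varepsilon=0.05$, $0.1$, $0.2$ and $0.3$. It is infinite when $d^-=0$, as may happen with dichotomous regressors.

Huber (1964) proved that the median has minimax bias for univariate location. He and Simpson (1993) extended his two-point lower bound to general parametric families. They also showed that a minimum distance functional is within a dimension-free factor of it; see also Donoho and Liu (1988).

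Among estimators computable in polynomial time, that of Diakonikolas et al. (2018) for a normal mean approaches $\sqrt2$ times the lower bound for small $\varepsilon$. Diakonikolas, Kane, Pensia and Pittas (2023) obtained error $O(\varepsilon)$, with an unspecified constant and in almost linear time, for normal regression with $G_0=N(\mathbf 0,\mathbf I)$. For GLM, the bounds of Prasad et al. (2020) are proportional to $\varepsilon^{1/2}$. Those of Awasthi et al. (2022), for particular families and a stronger form of contamination, are of order $\varepsilon^{1-o(1)}$. These last two papers do not require $G_0$ to be known.

Our main purpose is to show that, when $G_0$ and $\varepsilon$ are known, other estimators satisfy (2) with the factor one. We prove this at every contamination level for binary regression, and to first order in $\varepsilon$ for the general model. The computable estimators use $G_0$ only through an uncontaminated sample of regressors, without responses.

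Section 2 describes the initial estimators. Section 3 treats binary regression, including a result for unknown $G_0$ and $\varepsilon$. Section 4 treats the general model and gives a matching lower bound. Section 5 summarizes the results and their limits. The proofs and algorithms are in Section 6.

## 2. MAXIMUM BIAS AND INITIAL ESTIMATES

We write $|\cdot|$ for the Euclidean norm and put $\bar\varepsilon=\varepsilon/(1-\varepsilon)$. The symbol $E$ denotes expectation under $G_0$, and $E_u$ denotes expectation under $f(\cdot,u)$.

Bias is measured in an arbitrary norm $\|\cdot\|$, which our estimators do not use. Bergesio and Yohai take $\|\mathbf h\|^2=\mathbf h'V(G_0)\mathbf h$ for a scatter functional $V$. The maximum asymptotic bias of a functional $\mathbf T$ is

$$B(\mathbf T,\varepsilon)=\sup\{\|\mathbf T(H)-\beta_0\|:\ H\in\mathcal V(H_{\beta_0},\varepsilon)\}.$$

Given a distribution $M$ of $(y,w,z)$, the initial functional $T_0(M)$ is a root $t$ of

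$$E_M\big[\psi(y,tw+z)\,\kappa(w/S(M))\big]=0, \tag{3}$$

with $|T_0(M)|=\infty$ if there is no root. We make the following assumptions.

- The function $\psi$ is bounded, not identically zero and non-increasing in its second argument, and $E_u\psi(y,u)=0$.
- The function $\kappa$ is odd, bounded, non-decreasing and positive on $(0,\infty)$.
- The scale $S$ of $w$ is bounded on the neighborhoods considered. Otherwise (2) is void.

This class contains the initial estimators in Section 5 of Bergesio and Yohai (2011), which are conditionally unbiased in the sense of Künsch, Stefanski and Carroll (1989). All our results hold simultaneously for all such $T_0$.

Let $M_\lambda$ be the distribution of $(y,\lambda'\mathbf x,\beta_0'\mathbf x)$ under $H_{\beta_0}$, and put

$$B_0(\varepsilon)=\sup_{\|\lambda\|=1}\ \sup_{M\in\mathcal V(M_\lambda,\varepsilon)}|T_0(M)|.$$

In coordinates where $V(G_0)=\mathbf I$, this is the supremum that appears in their Theorem 3. Both $B$ and $B_0$ depend on $\beta_0$ and $G_0$.

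To compare other estimators with $T_0$ we use

$$q(v,u)=\sup\{|E_v\varphi(y)|:\ |\varphi|\le1,\ E_u\varphi(y)=0\},\qquad Q(\beta,\mathbf t)=E\,q(\beta'\mathbf x,\mathbf t'\mathbf x).$$

In binary regression, where $P(y=1|\mathbf x)=F(\beta_0'\mathbf x)$, the admissible $\varphi$ are multiples of $y-F(u)$. Therefore

$$q(v,u)=\frac{|F(v)-F(u)|}{\max\{F(u),1-F(u)\}}. \tag{4}$$

**Lemma 1.** *If $Q(\beta_0,\beta_0+\mathbf h)<\bar\varepsilon$, then $\|\mathbf h\|\le B_0(\varepsilon)$. In binary regression it is enough that $Q(\beta_0,\beta_0+\mathbf h)\le\bar\varepsilon$.*

## 3. BOUNDS FOR THE MAXIMUM BIAS IN BINARY REGRESSION

We use the following assumption, which holds for the logistic and probit links.

**A1.** The response is binary, and $F$ is a distribution function with a positive, even and log-concave density.

### 3.1 Known distribution of the regressors

Given $G_0$ and $\varepsilon$, define

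$$\mathcal I(H)=\{\beta:\ H\in\mathcal V(H_\beta,\varepsilon)\},\qquad \mathcal K(\beta)=\{\mathbf t:\ Q(\beta,\mathbf t)\le\bar\varepsilon\}.$$

Let $\mathbf T_1(H)$ be a point of $\bigcap_{\beta\in\mathcal I(H)}\mathcal K(\beta)$, or $\mathbf 0$ if this set is empty.

**Theorem 1.** *Assume A1. For every $p$, $G_0$, $\beta_0$ and $\varepsilon<1/2$, the functional $\mathbf T_1$, which depends on $G_0$ and $\varepsilon$, satisfies*

$$B(\mathbf T_1,\varepsilon)\le B_0(\varepsilon).$$

**Remark.** The functional can be chosen Fisher consistent whenever $\beta_0$ is identifiable. If $\beta\in\mathcal I(H_{\beta_0})$, then $f(y,\beta'\mathbf x)\le(1+\bar\varepsilon)f(y,\beta_0'\mathbf x)$ almost surely for $y=0,1$. By (4) this gives $\beta_0\in\mathcal K(\beta)$.

**Remark.** No functional satisfies Theorem 1 with a constant smaller than one. Take $\mathbf x\equiv1$ and let $2F(t)-1=\bar\varepsilon$. The distribution with $P(y=1)=1/2$ lies in the neighborhoods of both $H_t$ and $H_{-t}$, so every functional has bias at least $t$ at one of them. Now take $\kappa=\operatorname{sign}$ and $\psi(y,u)=(y-F(u))/\max\{F(u),1-F(u)\}$. Every root $h$ of (3) then satisfies $Q(\beta_0,\beta_0+h\lambda)\le\bar\varepsilon$. By (4), at $\beta_0=\pm t$ we have $B_0(\varepsilon)/t\to1$ as $\varepsilon\to0$.

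The functional $\mathbf T_1$ is not suited to direct use on an empirical distribution. The next theorem gives a sample version. Throughout the paper, arithmetic operations and evaluations of fixed scalar functions of the model have unit cost, and $0<\alpha\le1/2$.

**Theorem 2.** *Assume A1, $|\beta_0|\le R_0$, and $E\exp(|\lambda'\mathbf x|/K)\le2$ for all $|\lambda|=1$. For each $\delta\in(0,1/2)$ there is $C=C(F,K,R_0,\delta)$ with the following property. Let $\varepsilon<1/2$ be known. Suppose we have $n\ge(2p)^C\log(1/\alpha)$ independent observations from $H\in\mathcal V(H_{\beta_0},\varepsilon)$, and $n$ from $G_0$. Then in time polynomial in $n$ we can compute $\widehat\beta$ such that, with probability at least $1-\alpha$,*

$$Q(\beta_0,\widehat\beta)\le\bar\varepsilon+\delta\qquad\text{and}\qquad\|\widehat\beta-\beta_0\|\le B_0(\varepsilon+\delta).$$

### 3.2 Unknown distribution of the regressors

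For the logistic link, the ratio $d^+/d^-$ can be replaced by one without any additional information. Let $\eta_H(\mathbf x)=P_H(y=1|\mathbf x)$. For $0<\eta<1$ put

$$\phi(u,\eta)=q\Big(z,\frac{z+u}2\Big),\qquad z=\log\frac{\eta}{1-\eta},$$

and put $\phi(u,0)=\phi(u,1)=0$. Let $\mathbf T_2(H)$ minimize $E_H\phi(\mathbf t'\mathbf x,\eta_H(\mathbf x))$ over $\mathbf t$, with $\mathbf T_2(H)=\mathbf 0$ if there is no minimizer.

**Theorem 3.** *In logistic regression, for every $p$, $G_0$, $\beta_0$ and $\varepsilon<1/2$,*

$$B(\mathbf T_2,\varepsilon)\le2B_0(\varepsilon).$$

This is a statement about the functional. We give no sample size or running time guarantee for $\mathbf T_2$.

## 4. ONE-STEP WEIGHTED ESTIMATES FOR GENERAL MODELS

### 4.1 Upper and lower bounds

Let $\mu(u)=E_uy$, so that $\dot f=\partial f/\partial u=m'(u)(y-\mu(u))f$. Define

$$a(u)=m'(u)E_u|y-\mu(u)|,\qquad a_*(u)=m'(u)\min_cE_u|y-c|,$$

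$$|\mathbf h|_a=E\big[a(\beta_0'\mathbf x)|\mathbf h'\mathbf x|\big],\qquad|\mathbf h|_*=E\big[a_*(\beta_0'\mathbf x)|\mathbf h'\mathbf x|\big].$$

The functions $a$ and $a_*$ are continuous, and $0<a_*\le a$. We assume the following for known constants $K$ and $R_0$.

**A2.** We have $|\beta_0|\le R_0$. For all $|\lambda|=1$ and $|\beta|\le R_0+1$,

$$E(\lambda'\mathbf x)^2\ge1/K,\qquad E(\lambda'\mathbf x)^4\le K,\qquad E\,a(\beta'\mathbf x)^8\le K.$$

The function $a$ is bounded in normal, logistic and probit regression. In Poisson regression with the log link $a(u)\le\exp(u/2)$, so the last condition holds for sub-Gaussian regressors.

**Theorem 4.** *Assume (1) and A2, and let $\delta\in(0,1)$. There are $\varepsilon_0>0$ and $C$, depending only on $f$, $K$, $R_0$ and $\delta$, with the following property. Let $0<\varepsilon_1\le\varepsilon\le\varepsilon_0$, and suppose we have*

$$n\ge C\,p\,\varepsilon_1^{-2}\log^{12}\{p/(\alpha\varepsilon_1)\} \tag{5}$$

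*independent observations from $H\in\mathcal V(H_{\beta_0},\varepsilon)$, and $n$ from $G_0$. Then with $Cnp^2\log^5(2p)$ operations we can compute $\widehat\beta$ such that, with probability at least $1-\alpha$:*

*(i) if $\varepsilon$ is known,*
$$|\widehat\beta-\beta_0|_a\le(1+\delta)\varepsilon\qquad\text{and}\qquad\|\widehat\beta-\beta_0\|\le(1+\delta)B_0(\varepsilon);$$

*(ii) if only $\varepsilon_1$ is known,*
$$|\widehat\beta-\beta_0|_*\le(\sqrt2+\delta)\varepsilon\qquad\text{and}\qquad\|\widehat\beta-\beta_0\|\le(\sqrt2+\delta)B_0(\varepsilon).$$

In (ii) one may take the smallest $\varepsilon_1$ allowed by (5). Since the neighborhoods are nested, a smaller contamination fraction gives the bound for $\varepsilon_1$.

**Theorem 5.** *Assume (1) and A2, and let $\delta\in(0,1)$. There is $\varepsilon_0=\varepsilon_0(f,K,R_0,\delta)>0$ such that, for $\varepsilon\le\varepsilon_0$:*

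*(i) if $|\mathbf h|_*\le(1-\delta)\varepsilon$, then $\|\mathbf h\|\le B_0(\varepsilon)$;*

*(ii) if $|\mathbf h|_a\le2(1-\delta)\varepsilon$, then $\mathcal V(H_{\beta_0},\varepsilon)$ and $\mathcal V(H_{\beta_0+\mathbf h},\varepsilon)$ intersect.*

**Remark.** Part (ii) is the classical two-point bound, made uniform in $p$. Put $\Gamma=\max_{\mathbf h\ne\mathbf 0}\|\mathbf h\|/|\mathbf h|_a$. Every functional, even one that uses $G_0$ and $\varepsilon$, has maximum bias at least $(1-\delta)\Gamma\varepsilon$ at $\beta_0$ or at a point within $O(\varepsilon)$ of it. Theorem 4(i) gives error at most $(1+\delta)\Gamma\varepsilon$. Hence its estimator is locally minimax to first order, in all norms at once.

**Remark.** Within the class of statistical query algorithms, Theorem 4 cannot hold without some information on $G_0$. Let the distribution of $\mathbf Z$ be within total variation distance $\varepsilon$ of $N(\theta,\mathbf I)$. Diakonikolas, Kane and Stewart (2017, Theorem 1.2) show that, for $p$ at least a power of $\log(1/\varepsilon)$, such algorithms need complexity $p^{\Omega(\log^{1/4}(1/\varepsilon))}$ to estimate $\theta$ within $O(\varepsilon)$. They also note that error $O(\varepsilon\log^{1/2}(1/\varepsilon))$ takes only polynomial complexity, so after recentering we may suppose $|\theta|^2\le\varepsilon$.

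Let $y$ be a fair Bernoulli variable independent of $\mathbf Z$, and put $\mathbf x=(2y-1)\mathbf Z$. The distribution $H$ of $(y,\mathbf x)$ is within $\varepsilon$ of a logistic model $H^*$ with $\beta_0=2\theta$. Put $r(\mathbf x)=\min_y\min\{1,(dH/dH^*)(y,\mathbf x)\}$, so that $H\ge rH^*$. Both responses have probability at least $1/4$ when $|\beta_0'\mathbf x|\le1$. Hence

$$E_{H^*}(1-r)\le4\varepsilon+P_{H^*}(|\beta_0'\mathbf x|>1)\le12\varepsilon .$$

After normalization, $rH^*$ is a logistic model that satisfies A2 with absolute constants when $\varepsilon$ is small. An estimator with error $O(\varepsilon)$ that did not use $G_0$ would therefore estimate $\theta$ within $O(\varepsilon)$.

### 4.2 Definition of the estimators

Let $\widetilde G$ be the distribution of $\mathbf x$ under $\widetilde H$. The ideal weight for an observation would be $dG_0/d\widetilde G$. We do not estimate this $p$-dimensional density ratio. We only need two of its properties, and the next lemma produces weights that have both, approximately.

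**Lemma 2.** *Let $\mathbf z=\mathbf z(\mathbf x)\in R^p$ be a given function with $E\mathbf z\mathbf z'\preceq\mathbf I$, and let $0<\gamma\le1/10$. Put $k=1$ if $\varepsilon$ is known, and $k=2$ if only a lower bound $\varepsilon_1$ is known. Take samples from $H$ and $G_0$ of size (5), with $C=C(\gamma)$. With $Cnp^2\log^5(2p)$ operations we can construct $w:R^p\to[0,1/\gamma]$, vanishing where $|\mathbf z|^2>Cp\log(2p)$, such that with probability at least $1-\alpha$*

$$E_{\widetilde G}[w^2\mathbf z\mathbf z']\preceq E[w\mathbf z\mathbf z']+6\gamma\mathbf I \tag{6}$$

*and, for every $\xi\in L_2(G_0)$,*

$$E|\xi|\le(k+5\gamma)^{1/2}(Ew\xi^2)^{1/2}+4\gamma^{1/2}(E\xi^2)^{1/2}. \tag{7}$$

The estimators of Theorem 4 are one-step estimators, as in Simpson, Ruppert and Carroll (1992). They start from a preliminary value $\widetilde\beta$, constructed in Section 6.7. Put $\tilde u=\widetilde\beta'\mathbf x$.

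- In case (i), let $\mathbf z=a(\tilde u)\mathbf x$ and $\sigma=\operatorname{sign}(y-\mu(\tilde u))$.
- In case (ii), let $\mathbf z=a_*(\tilde u)\mathbf x$, and let $\sigma$ be the sign of $y$ minus a median of $f(\cdot,\tilde u)$. Its value at the median is chosen in $[-1,1]$ so that $E_{\tilde u}\sigma=0$.

Let $w$ be given by Lemma 2 for a constant multiple of $\mathbf z$, and put

$$\mathbf A=E[w\mathbf z\mathbf z'],\qquad\mathbf b=E_H[w\sigma\mathbf z]-(1-\varepsilon)E[w\mathbf z\,E_{\tilde u}\sigma].$$

The last term vanishes in case (ii). With $\widehat{\mathbf A}$ and $\widehat{\mathbf b}$ the sample versions, the estimator is

$$\widehat\beta=\widetilde\beta+\widehat{\mathbf A}^{-1}\widehat{\mathbf b}. \tag{8}$$

## 5. CONCLUSIONS

When $G_0$ and $\varepsilon$ are known, the whole coefficient vector can be estimated with no more bias than a one-parameter M-estimator has in its worst direction. For binary regression under A1 this holds at every contamination level. For the general model under A2 it holds to first order, with the minimax constant, and the estimator is computable in polynomial time.

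We have not proved the factor one at a fixed $\varepsilon$ for Poisson regression. For unknown $G_0$, our improvement of (2) is confined to the logistic model. The constants in the algorithms are large and have not been optimized.

## 6. SUPPLEMENTAL MATERIAL: PROOFS AND ALGORITHMS

Each expectation needed by an algorithm is estimated from a new block of observations. Concentration inequalities are applied conditionally on the earlier blocks and combined by a union bound. We work on the event that all estimates have the stated accuracy. We write $u_0=\beta_0'\mathbf x$ and $t_+=\max(t,0)$.

### 6.1 Proof of Lemma 1

Write $\mathbf h=t\lambda$ with $\|\lambda\|=1$ and $t>0$, and normalize so that $\sup|\psi|=\sup\kappa=1$. Choose $(y^*,u^*)$ with $|\psi(y^*,u^*)|$ close to one. Contaminate $M_\lambda$ by a point mass at $(y^*,w^*,u^*-tw^*)$, where $|w^*|$ is large and $w^*$ has the sign of $\psi(y^*,u^*)$.

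At $t$, the model contributes at least $-(1-\varepsilon)Q(\beta_0,\beta_0+\mathbf h)>-\varepsilon$ to the left side of (3). Since $S$ is bounded, the contribution of the point mass can be made arbitrarily close to $\varepsilon$. The left side of (3) is then positive at $t$. It is non-increasing, so every root exceeds $t$.

In the binary case, (4) increases strictly as $u$ moves away from $v$. Hence $Q(\beta_0,\beta_0+\mathbf h)\le\bar\varepsilon$ implies $Q(\beta_0,\beta_0+c\mathbf h)<\bar\varepsilon$ for $0<c<1$. Let $c\to1$. ∎

### 6.2 Proof of Theorem 1

**Lemma 3.** *Assume A1 and put $c_0=2F'(0)$. For all real $l\le r$ and $u$ there is $s\in[-c_0,c_0]$ such that*

$$q(v,u)\le F(r)-F(l)+s(u-v)\qquad\text{for all }v\in[l,r]. \tag{9}$$

*We may take $s=c_0$ if $u\ge r$, and $s=-c_0$ if $u\le l$.*

*Proof.* By (4), $q(v,u)\le c_0|u-v|$, which settles the case $u\notin(l,r)$. Let $l<u<r$ and $\Delta=F(r)-F(l)$. Then (9) requires

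$$\frac{q(u-a,u)-\Delta}{a}\le s\le\frac{\Delta-q(u+b,u)}{b}$$

for all $0<a\le u-l$ and $0<b\le r-u$. The left side is at most $c_0$ and the right side is at least $-c_0$. So it suffices to show

$$b\,q(u-a,u)+a\,q(u+b,u)\le(a+b)\{F(u+b)-F(u-a)\}. \tag{10}$$

By symmetry assume $u\le0$, so that $P=F(u)\le1/2$. Put $A(t)=P-F(u-t)$ and $B(t)=F(u+t)-P$. By (4), inequality (10) is equivalent to

$$(a-b)\{B(b)-A(a)\}\le(1-2P)(a+b)\{A(a)+B(b)\}. \tag{11}$$

Since $F'$ is even and unimodal, $A(t)\le B(t)$. If $a\le b$, then $A(a)\le B(b)$, and the left side of (11) is not positive.

Now let $a>b$. Since $F$ is log-concave, $F(v-a)/F(v)$ is non-decreasing in $v$. Thus

$$\frac{B(b)}{1-P}\le\frac{B(a)}{1-P}=1-\frac{F(-u-a)}{F(-u)}\le1-\frac{F(u-a)}{F(u)}=\frac{A(a)}P .$$

This is the same as $B(b)-A(a)\le(1-2P)\{A(a)+B(b)\}$, and (11) follows. ∎

We use the following lemma of Fan (1961). Let $\mathcal K(\beta)$, $\beta\in\mathcal I\subset R^p$, be closed subsets of $R^p$, at least one of them compact. Suppose that the convex hull of each finite set $\{\beta_i\}\subset\mathcal I$ is contained in $\bigcup_i\mathcal K(\beta_i)$. Then all the $\mathcal K(\beta)$ have a common point.

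Let $H\in\mathcal V(H_{\beta_0},\varepsilon)$. We may assume $B_0(\varepsilon)<\infty$. Our sets $\mathcal K(\beta)$ are closed by dominated convergence, and $\mathcal K(\beta_0)$ is bounded by Lemma 1.

Let $\mathbf t=\sum\pi_i\beta_i$ be a convex combination of points of $\mathcal I(H)$. Put $l=\min_i\beta_i'\mathbf x$ and $r=\max_i\beta_i'\mathbf x$. The measure $H$ dominates $(1-\varepsilon)\max_iH_{\beta_i}$, whose mass is $(1-\varepsilon)E[F(r)+1-F(l)]$. Therefore $E[F(r)-F(l)]\le\bar\varepsilon$.

Apply (9) with $u=\mathbf t'\mathbf x$ and $v=\beta_i'\mathbf x$, and average with the weights $\pi_i$. The linear term cancels. Taking expectations gives

$$\sum_i\pi_iQ(\beta_i,\mathbf t)\le\bar\varepsilon ,$$

so $\mathbf t\in\mathcal K(\beta_i)$ for some $i$. By Fan's lemma, the intersection that defines $\mathbf T_1(H)$ is not empty. Hence $\mathbf T_1(H)\in\mathcal K(\beta_0)$, and Lemma 1 completes the proof. ∎

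### 6.3 Proof of Theorem 2

We first construct a band $[l(\mathbf x),r(\mathbf x)]$ that nearly contains $u_0$. We then find a point at which the linear term in (9) nearly averages to zero. The iteration in the next lemma is of the boosting type used by Trevisan, Tulsiani and Vadhan (2009) and Hébert-Johnson et al. (2018).

**Lemma 4.** *Let $G_0$ and $\beta_0$ be as in Theorem 2. Let $Y:R\to[0,1]$ be a given continuous function, and let $1/\gamma$ be a positive integer. Let $\nu$ be a measure of mass at most $2$ with $d\nu\ge Y(u_0)\,dG_0$. There is $C=C(Y,K,R_0,\gamma)$ such that we can compute $g:R^p\to[0,1]$ with*

$$Eg\le\nu(R^p)+\gamma,\qquad E(Y(u_0)-g)_+\le6\gamma .$$

*The computation uses at most $(2p)^C$ integrals under $\nu$ and $G_0$ of functions bounded by $2$, each with accuracy $(2p)^{-C}$. These functions and $g$ can be evaluated in time $(2p)^C$.*

*Proof.* Put $D^2=4K^2p/\gamma$. By Markov's inequality, $G_0(|\mathbf x|>D)\le\gamma$.

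For $0\le j<1/\gamma$, let $\chi_j(u)=\min\{1,(Y(u)/\gamma-j-1)_+\}$. Bernstein's weighted approximation theorem (see Lubinsky 2007) states that, for any $c,\eta>0$, a bounded continuous function is within $\eta\exp(c|u|)$ of some polynomial on all of $R$. Applying it to $\chi_j^{1/2}$ and squaring, we obtain polynomials $P_j\ge0$ with

$$|P_j(u)-\chi_j(u)|\le\gamma^2\exp\{|u|/(KR_0)\}.$$

They do not depend on $p$, and $E|P_j(u_0)-\chi_j(u_0)|\le2\gamma^2$. Let $d$ be their largest degree.

For a function $W$ on $R^p$, put

$$A_j=\{\mathbf x:\ |\mathbf x|\le D,\ j\gamma\le W_+(\mathbf x)<(j+1)\gamma\},\qquad \Delta(\varphi)=\int\varphi\,d\nu-E[W_+\varphi].$$

The *tests* are the constant $-1$ and the functions $\pm1_{A_j}\pi(\mathbf x/D)$, where $\pi$ is a monomial of degree at most $d$. All tests are bounded by one.

Let $0<\tau\le\gamma/3$. Start with $W=0$, and estimate $\Delta(\varphi)$ within $\tau$ for every test. If some estimate exceeds $2\tau$, replace $W$ by $W+\tau\varphi$ and repeat.

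Every test is non-positive where $W\ge1$, so $W\le2$ throughout. The quantity $\int W\,d\nu-\frac12EW_+^2$ starts at zero and never exceeds $4$. Each update increases it by at least $\tau\Delta(\varphi)-\tau^2/2\ge\tau^2/2$. Hence the iteration stops after at most $8/\tau^2$ updates, and then $\Delta(\varphi)\le3\tau$ for all tests.

Put $g=\min(W_+,1)$. The test $-1$ gives $Eg\le\nu(R^p)+\gamma$.

As a polynomial in $\mathbf x/D$, $P_j(\beta_0'\mathbf x)$ has coefficients whose absolute values sum to at most a constant times $(1+R_0D\sqrt p)^d$. Thus, if $\tau=(2p)^{-C'}$ with $C'$ large enough,

$$E\big[1_{A_j}(Y(u_0)-g)P_j(u_0)\big]\le\Delta\big(1_{A_j}P_j(u_0)\big)\le\gamma^2 .$$

The first inequality uses $P_j\ge0$. Replacing $P_j$ by $\chi_j$ on the left raises the bound to $3\gamma^2$.

On $A_j$ we have $(Y(u_0)-g)_+\le(Y(u_0)-g)\chi_j(u_0)+2\gamma$. Outside $\bigcup_jA_j$, either $g=1$ or $|\mathbf x|>D$. Summing over $j$ gives $E(Y(u_0)-g)_+\le3\gamma+2\gamma+\gamma$. ∎

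*The band.* For $i=0,1$, let $\nu_i(A)=P_H(y=i,\mathbf x\in A)/(1-\varepsilon)$. The two masses sum to at most $1+\bar\varepsilon\le2$. Apply Lemma 4 to $\nu_1$ with $Y=F$, and to $\nu_0$ with $Y=1-F$, obtaining $g_1$ and $g_0$. Hoeffding's inequality supplies the required integrals. The function

$$\rho=(F(u_0)-g_1)_++(1-F(u_0)-g_0)_+$$

has mean at most $12\gamma$.

Fix a small $\zeta>0$, and let $L$ be a multiple of $\zeta$ such that the tail condition guarantees $E(|u_0|-L)_+\le\zeta$. Write $[\cdot]_L$ for truncation to $[-L,L]$, and put

$$r=[F^{-1}(g_1)]_L,\qquad l=\min\{r,[F^{-1}(1-g_0)]_L\}.$$

Let $v(\mathbf x)$ be the point of $[l,r]$ nearest to $u_0$. Truncation is monotone and does not increase distances on the scale of $F$, and $F'\ge F'(L)$ on $[-L,L]$. Therefore

$$F(r)-F(l)\le(g_0+g_1-1)_+\le g_0+g_1-1+\rho,\qquad|v-u_0|\le(|u_0|-L)_++\rho/F'(L).$$

Choose $\gamma\le\zeta\min\{1,F'(L)\}/14$. Then round $l$ down and $r$ up to multiples of $\zeta$. We still have $v\in[l,r]$, and

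$$E[F(r)-F(l)]\le\bar\varepsilon+(1+c_0)\zeta,\qquad E|v-u_0|\le2\zeta. \tag{12}$$

*The estimator.* When $u$ is a multiple of $\zeta$, let $s(u,\mathbf x)$ be the slope given by Lemma 3 for $[l(\mathbf x),r(\mathbf x)]$, taking $s=c_0\operatorname{sign}(u)$ for $|u|>L$. This requires only a finite table that does not depend on $p$. Extend $s$ to all $u$ by linear interpolation.

The function (4) is Lipschitz in both arguments, and $|s|\le c_0$. Averaging (9) over the two grid points next to $u$ gives, for all $u$,

$$q(u_0,u)\le F(r)-F(l)+s(u,\mathbf x)(u-u_0)+C_1(\zeta+|v-u_0|), \tag{13}$$

where $C_1$ depends only on $F$. Consider

$$\Psi(\mathbf t)=E\int_0^{\mathbf t'\mathbf x}s(u,\mathbf x)\,du+\frac\zeta2|\mathbf t|^2 .$$

We have $\Psi(\mathbf 0)=0$ and $\Psi\ge-c_0(L+\zeta)$. The gradient $E[s(\mathbf t'\mathbf x,\mathbf x)\mathbf x]+\zeta\mathbf t$ has a Lipschitz constant $C_2$ that does not depend on $p$. By Bernstein's inequality it can be estimated within $\zeta/4$ from polynomially many observations of $G_0$.

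Run gradient descent from $\mathbf 0$ with step $1/C_2$, and stop when the estimated gradient has norm at most $\zeta$. Each step lowers $\Psi$ by at least $\zeta^2/(4C_2)$, so the number of steps is bounded independently of $p$. The final point $\widehat\beta$ satisfies $|\nabla\Psi(\widehat\beta)|\le2\zeta$. Convexity of $\Psi$ is not needed.

With $\mathbf d=\widehat\beta-\beta_0$,

$$E[s(\widehat\beta'\mathbf x,\mathbf x)\,\mathbf d'\mathbf x]\le2\zeta|\mathbf d|-\zeta\widehat\beta'\mathbf d\le\zeta\{(2+R_0)|\mathbf d|-|\mathbf d|^2\}\le\zeta(2+R_0)^2 .$$

By (12) and (13), $Q(\beta_0,\widehat\beta)\le\bar\varepsilon+C_3\zeta$, where $C_3$ depends only on $F$ and $R_0$. Take $\zeta=\delta/C_3$. Since $\bar\varepsilon+\delta<(\varepsilon+\delta)/(1-\varepsilon-\delta)$, the proof of Lemma 1, applied at level $\varepsilon+\delta$, gives the second assertion. ∎

### 6.4 Proof of Theorem 3

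For $\eta\in[0,1]$ put $\omega=\min\{\eta/F(v),(1-\eta)/(1-F(v))\}$. We claim that, for all $u$ and $v$,

$$\omega\Big\{1+q\Big(v,\frac{u+v}2\Big)\Big\}+\phi(v,\eta)\le1+\phi(u,\eta). \tag{14}$$

This is clear if $\eta$ is $0$ or $1$. Otherwise put $a=\exp(u/2)$, $b=\exp(v/2)$ and $c=\{\eta/(1-\eta)\}^{1/2}$. For the logistic link, (4) gives

$$q\Big(v,\frac{u+v}2\Big)=\frac{\min(b,1/a)\,|a-b|}{1+b^2}.$$

Both sides of (14) are invariant under $(u,v,\eta)\to(-u,-v,1-\eta)$, so we may assume $b\le c$. Then $\omega=(1+b^2)/(1+c^2)$, and (14) becomes

$$\min(b,1/a)|a-b|+\min(c,1/b)(c-b)\le c^2-b^2+\min(c,1/a)|a-c| .$$

By the triangle inequality, the first term on the left is at most $\min(c,1/a)|a-c|+b(c-b)$. The second is at most $c(c-b)$. This proves (14).

Let $H\in\mathcal V(H_{\beta_0},\varepsilon)$, and let $G$ be its distribution of $\mathbf x$. Because $H\ge(1-\varepsilon)H_{\beta_0}$, we have $(1-\varepsilon)\,dG_0/dG\le\omega$ when $v=u_0$ and $\eta=\eta_H(\mathbf x)$. Put $\Psi(\mathbf t)=E_H\phi(\mathbf t'\mathbf x,\eta_H(\mathbf x))$. Integrating (14) under $G$ gives

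$$(1-\varepsilon)\,Q\Big(\beta_0,\frac{\beta_0+\mathbf t}2\Big)\le\varepsilon+\Psi(\mathbf t)-\Psi(\beta_0).$$

By Lemma 1, every $\mathbf t$ with $\Psi(\mathbf t)\le\Psi(\beta_0)$ satisfies $\|\mathbf t-\beta_0\|\le2B_0(\varepsilon)$. If $B_0(\varepsilon)<\infty$, the continuous function $\Psi$ therefore attains its minimum, and every minimizer satisfies this bound. ∎

### 6.5 Proof of Theorem 5

Here and in Section 6.7, $c$ and $C$ are positive constants that depend only on $f$, $K$ and $R_0$.

By Hölder's inequality, $E|\lambda'\mathbf x|\ge K^{-2}$ for $|\lambda|=1$. Moreover, $E[|\lambda'\mathbf x|1(|\beta'\mathbf x|>L)]\le K^{1/2}|\beta|/L$. Hence there is a constant $L$ such that

$$E\big[|\lambda'\mathbf x|\,1(|\beta'\mathbf x|\le L)\big]\ge c\qquad\text{for }|\lambda|=1,\ |\beta|\le R_0+1. \tag{15}$$

In particular, $c|\mathbf h|\le|\mathbf h|_*\le|\mathbf h|_a\le C|\mathbf h|$.

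**Lemma 5.** *Under A2 there is a non-decreasing function $\varpi$, depending only on $f$, $K$ and $R_0$, with $\varpi(t)\to0$ as $t\to0$ and with the following property. Let $\beta$ and $\beta+\mathbf h$ have norm at most $R_0+1$, and put $u=\beta'\mathbf x$ and $v=(\beta+\mathbf h)'\mathbf x$. Then $a(v)-a(u)$ and $a_*(v)-a_*(u)$ have $L_2(G_0)$ norm at most $\varpi(|\mathbf h|)$, and*

$$\int|f(y,v)-f(y,u)-(v-u)\dot f(y,u)|\,dy \tag{16}$$

*has $L_2(G_0)$ norm at most $|\mathbf h|\varpi(|\mathbf h|)$.*

*Proof.* The function

$$\Delta(u,v)=\int|\dot f(y,v)-\dot f(y,u)|\,dy+|a_*(v)-a_*(u)|$$

is continuous, vanishes on the diagonal, and is at most $2a(u)+2a(v)$. By Chebyshev's inequality and uniform continuity on compact sets, it tends to zero in probability as $|\mathbf h|\to0$, uniformly under A2. Since it is bounded in $L_8$, it also tends to zero uniformly in $L_4$. As $a(u)=\int|\dot f(y,u)|\,dy$, the first assertion follows.

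The expression (16) is at most $|\mathbf h'\mathbf x|\int_0^1\Delta(u,u+t\mathbf h'\mathbf x)\,dt$. The second assertion follows from the inequalities of Hölder and Minkowski. ∎

If $|\varphi|\le1$ and $E_u\varphi=0$, then $\int\varphi\dot f(y,u)\,dy=m'(u)E_u[\varphi(y)(y-t)]$ for every $t$. Its absolute value is thus at most $a_*(u)$. Lemma 5, with the expansion taken about $\beta_0+\mathbf h$, gives

$$Q(\beta_0,\beta_0+\mathbf h)\le|\mathbf h|_*\{1+C\varpi(|\mathbf h|)\}.$$

Part (i) now follows from Lemma 1.

Similarly, the total variation distance between $H_{\beta_0}$ and $H_{\beta_0+\mathbf h}$ is at most $\frac12|\mathbf h|_a\{1+C\varpi(|\mathbf h|)\}$. In (ii) this is at most $\varepsilon$ when $\varepsilon_0$ is small. Then $(1-\varepsilon)\max(H_{\beta_0},H_{\beta_0+\mathbf h})$ has mass at most one, and any distribution that dominates it lies in both neighborhoods. ∎

### 6.6 Proof of Lemma 2

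We use two known results.

**(F1)** Let $|\mathbf z|^2\le D$ on a set $S$, where $D\ge1$, and let $|\varphi|\le1$ and $\tau\le1$. For a distribution $P$ put $\mathbf B=E_P[1_S\mathbf z\mathbf z']$. With probability at least $1-\alpha$, the average of $\varphi1_S\mathbf z\mathbf z'$ over $CD\tau^{-2}\log(2p/\alpha)$ observations from $P$ differs from its mean by a matrix between $-\tau(\mathbf I+\mathbf B)$ and $\tau(\mathbf I+\mathbf B)$. This is the matrix Bernstein inequality (Tropp 2012), applied to $(\mathbf I+\mathbf B)^{-1/2}\mathbf z$.

**(F2)** Let $\mathbf M_1,\dots,\mathbf M_N$ be symmetric $d\times d$ matrices of norm at most $\rho$, and let $0<\eta\le1/\rho$. Let $\mathbf P_t$ be $\exp(\eta\sum_{s<t}\mathbf M_s)$ divided by its trace. Then

$$\lambda_{\max}\Big(\sum_t\mathbf M_t\Big)\le\sum_t\operatorname{tr}(\mathbf P_t\mathbf M_t)+\eta\rho^2N+\frac{\log d}\eta .$$

This is the bound for matrix multiplicative weights (Arora and Kale 2016), a method used in robust estimation by Dong, Hopkins and Li (2019).

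*Step 1: trimming.* This step combines trimming in subspaces, as in Diakonikolas et al. (2018), with the halving of dimension of Lai, Rao and Vempala (2016). Trimming on the regressors alone was used by Pensia, Jog and Loh (2020).

Let $J=\lfloor\log_2p\rfloor+1$ and $V_1=S_0=R^p$. For $j=1,\dots,J$, let $d_j=\dim V_j$, let $\Pi_j$ be the orthogonal projection on $V_j$, and put

$$S_j=S_{j-1}\cap\{\mathbf x:|\Pi_j\mathbf z|^2\le Jd_j/\gamma\},\qquad\mathbf B_j=E_{\widetilde G}[1_{S_j}\mathbf z\mathbf z'].$$

Estimate $E_H[1_{S_j}\mathbf z\mathbf z']-E[1_{S_j}\mathbf z\mathbf z']$ by a matrix $\mathbf N_j$, using (F1) with $D=Jp/\gamma$ and $\tau=\varepsilon_1/8$. Let $V_{j+1}$ be spanned by the $\lfloor d_j/2\rfloor$ leading eigenvectors of the quadratic form $\mathbf N_j$ restricted to $V_j$. Then $V_{J+1}=\{\mathbf 0\}$. The construction does not use $\varepsilon$.

The mean of $\mathbf N_j$ is $\varepsilon(\mathbf B_j-E[1_{S_j}\mathbf z\mathbf z'])$, and its error lies between $\pm\varepsilon(4\mathbf I+\mathbf B_j)/8$. Hence

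$$\tfrac12\mathbf B_j\preceq\mathbf N_j/\varepsilon+2\mathbf I\preceq2\mathbf B_j+3\mathbf I .$$

On $V_j$, the middle matrix is positive semidefinite and has trace at most $3Jd_j/\gamma$. On the orthogonal complement of $V_{j+1}$ in $V_j$ it is therefore at most $6J/\gamma$. So the forms $\mathbf B_j$ and $\mathbf B_J\preceq\mathbf B_j$ are at most $12J/\gamma$ there.

These $J$ complements decompose $R^p$ orthogonally. With $S=S_J$, the Cauchy–Schwarz and Markov inequalities give

$$E_{\widetilde G}[1_S\mathbf z\mathbf z']\preceq(12J^2/\gamma)\mathbf I,\qquad G_0(S^c)\le\gamma. \tag{17}$$

*Step 2: a run at a trial level.* Put $\zeta=\gamma$ if $k=1$, and $\zeta=1$ if $k=2$. Let $G$ be the distribution of $\mathbf x$ under $H$. For a level $\varepsilon'\in[\varepsilon_1,1]$ define

$$G'=\{G-(1-\varepsilon')G_0\}/\varepsilon' .$$

This is a signed measure of total mass one. Put $\rho=14J^2/\gamma^3$ and $\eta=\gamma/(2\rho^2)$. Let $N$ be the least integer not below $4\gamma^{-9}+4\rho^2\gamma^{-2}\log(p+1)$.

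Start with the function $W_1=0$. In round $t\le N$, let $\mathbf P_t=\operatorname{diag}(\mathbf U_t,\pi_t)$ be the matrix of (F2), of order $p+1$, formed from the earlier estimates $\widehat{\mathbf M}_s$ described below. Put

$$g_t=(W_t)_+,\qquad S^{(t)}=S\cap\{\mathbf z'\mathbf U_t\mathbf z\le1/\gamma\},\qquad w_t=1_{S^{(t)}}\Big(\frac1{g_t+\zeta}-\gamma\Big)_+,$$

$$\mathbf D_t=E_{G'}[w_t^2\mathbf z\mathbf z']-E[g_tw_t^2\mathbf z\mathbf z'],\qquad\mathbf M_t=\operatorname{diag}(\mathbf D_t,\ Eg_t-1),$$

$$\varphi_t=w_t^2\,\mathbf z'\mathbf U_t\mathbf z-\pi_t,\qquad W_{t+1}=W_t+\gamma^7\varphi_t .$$

We have $w_t\le1/\gamma$, $(g_t+\zeta)w_t\le1$ and $|\varphi_t|\le\gamma^{-3}$. Also $\varphi_t\le0$ where $W_t\ge1/\gamma$, so $W_t\le2/\gamma$ throughout. By Markov's inequality, the complement of $S^{(t)}$ has $G_0$-probability at most $2\gamma$.

By (17), Hoeffding's inequality and (F1) with $\tau$ of order $\varepsilon_1/J^2$, we can compute a block diagonal $\widehat{\mathbf M}_t$ within $\gamma$ of $\mathbf M_t$ in operator norm. We *accept* the run if $\lambda_{\max}(N^{-1}\sum_t\widehat{\mathbf M}_t)\le3\gamma$. An accepted run satisfies

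$$N^{-1}\sum_t\mathbf D_t\preceq4\gamma\mathbf I,\qquad N^{-1}\sum_tEg_t\le1+4\gamma. \tag{18}$$

*Step 3: every run with $\varepsilon'\ge\varepsilon$ is accepted.* In this case $G'$ is a mixture of $\widetilde G$ and $G_0$. By (17), each $\widehat{\mathbf M}_t$ has norm at most $\rho$.

Put $\Phi_t=E_{G'}W_t-\frac12Eg_t^2$, so that $\Phi_1=0$ and $\Phi_{N+1}\le2/\gamma$. Since $E_{G'}\varphi_t-E[g_t\varphi_t]=\operatorname{tr}(\mathbf P_t\mathbf M_t)$,

$$\Phi_{t+1}-\Phi_t\ge\gamma^7\operatorname{tr}(\mathbf P_t\mathbf M_t)-\gamma^8/2 .$$

Summing over $t$ gives $N^{-1}\sum_t\operatorname{tr}(\mathbf P_t\mathbf M_t)\le\gamma$. The same average with $\widehat{\mathbf M}_t$ is at most $2\gamma$. The last two terms in (F2) add up to at most $\gamma N$, so the run is accepted.

*Step 4: the weights.* If $k=1$, use the run with $\varepsilon'=\varepsilon$. If $k=2$, use the first accepted run among the levels $\varepsilon_1(1+\gamma)^i$, $i\ge0$. By Step 3, $\vartheta=\varepsilon'/\varepsilon\le1+\gamma$. Define $w=N^{-1}\sum_tw_t$.

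Since $\widetilde G=\vartheta G'+(1-\vartheta)G_0$,

$$E_{\widetilde G}[w_t^2\mathbf z\mathbf z']=\vartheta\mathbf D_t+E[(\vartheta g_t+1-\vartheta)w_t^2\mathbf z\mathbf z'].$$

If $k=1$, then $\vartheta=1$ and $g_tw_t^2\le w_t$. If $k=2$, then $w_t\le1$ and $(\vartheta g_t+1-\vartheta)w_t^2\le(1+\gamma)w_t\le w_t+\gamma$. Average over $t$, and use (18) together with $w^2\le N^{-1}\sum_tw_t^2$. This proves (6).

On $S^{(t)}$ we have $1/(g_t+\zeta)\le w_t+\gamma$. By the Cauchy–Schwarz inequality,

$$N^{-1}\sum_tE[|\xi|1_{S^{(t)}}]\le\Big\{N^{-1}\sum_tE(g_t+\zeta)\Big\}^{1/2}\{E(w+\gamma)\xi^2\}^{1/2}.$$

By (18), the first factor is at most $(k+5\gamma)^{1/2}$. The complement of $S^{(t)}$ contributes at most $(2\gamma E\xi^2)^{1/2}$ to $E|\xi|$. This proves (7).

Finally, put $\ell=\log\{p/(\alpha\varepsilon_1)\}$. There are $O(\ell)$ runs of $N=O(J^5)$ rounds, and each round uses $O(pJ^5\ell/\varepsilon_1^2)$ observations. The total agrees with (5). Evaluating $w_t$ or $w$ at a point takes $O(Np^2)$ operations, and this cost dominates that of the eigenvalue computations. ∎

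### 6.7 Proof of Theorem 4

*The preliminary value.* Apply Lemma 2 to $K^{-1/4}\mathbf x$ with a small constant $\gamma$, and call the weights $w_0$. Let $h(u)=E_u\tanh y$. Its derivative $m'(u)\operatorname{cov}_u(\tanh y,y)$ is continuous, positive and at most $a(u)$.

Apply (7) to $\xi=\lambda'\mathbf x\,1(|\beta'\mathbf x|\le L)$, and use (15) and A2. This gives

$$c\mathbf I\preceq E[w_0h'(\beta'\mathbf x)\mathbf x\mathbf x']\preceq C\mathbf I\qquad\text{for }|\beta|\le R_0 .$$

By (6), $E_{\widetilde G}[w_0^2\mathbf x\mathbf x']\preceq C\mathbf I$. Integrating along the segment from $\beta_0$ to $\beta$, we obtain

$$E_H\big[w_0\{h(\beta'\mathbf x)-\tanh y\}\mathbf x\big]=\mathbf A_\beta(\beta-\beta_0)+\mathbf r_\beta, \tag{19}$$

where $c\mathbf I\preceq\mathbf A_\beta\preceq C\mathbf I$ and $|\mathbf r_\beta|\le C\varepsilon$.

The vector inside the expectation has squared norm $O(p\log(2p))$. By the bounded differences inequality, (19) can be estimated within $\varepsilon_1$ from $O(p\ell^2/\varepsilon_1^2)$ observations.

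Start at $\beta=\mathbf 0$. At each step subtract $1/C$ times this estimate, and project on the ball $|\beta|\le R_0$. This is a robust gradient iteration of the kind studied by Prasad et al. (2020). Each step multiplies $|\beta-\beta_0|$ by at most $1-c/C$ and adds $O(\varepsilon)$. After $O(\log(1/\varepsilon_1))$ steps we have $\widetilde\beta$ with

$$|\widetilde\beta|\le R_0,\qquad|\widetilde\beta-\beta_0|\le C\varepsilon .$$

*The final step.* Let $\mathbf z$ and $\sigma$ be as in Section 4.2. By A2, $E\mathbf z\mathbf z'\preceq C\mathbf I$. Apply Lemma 2 to $C^{-1/2}\mathbf z$ with a new small $\gamma$. The constants $c$ and $C$ below do not depend on this $\gamma$. By (15), $E|\lambda'\mathbf z|\ge c$ for $|\lambda|=1$. Then (7) gives $\mathbf A\succeq c\mathbf I$, and clearly $\mathbf A\preceq(C/\gamma)\mathbf I$.

The integral $\int\sigma\dot f(y,\tilde u)\,dy$ equals $a(\tilde u)$ in case (i) and $a_*(\tilde u)$ in case (ii). Hence, by Lemma 5,

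$$\mathbf b=(1-\varepsilon)\mathbf A(\beta_0-\widetilde\beta)+\varepsilon E_{\widetilde H}[w\sigma\mathbf z]+\mathbf r,\qquad|\mathbf r|\le C\gamma^{-1}\varepsilon\,\varpi(C\varepsilon).$$

Put $\mathbf v=\mathbf A^{-1}E_{\widetilde H}[w\sigma\mathbf z]$. Since $|\sigma|\le1$, inequality (6) gives

$$\mathbf v'\mathbf A\mathbf v\le\{E_{\widetilde G}[w^2(\mathbf v'\mathbf z)^2]\}^{1/2}\le\{(1+C\gamma)\,\mathbf v'\mathbf A\mathbf v\}^{1/2}.$$

Thus $\mathbf v'\mathbf A\mathbf v\le1+C\gamma$ and $|\mathbf v|\le C$. Taking $\xi=\mathbf v'\mathbf z$ in (7), we obtain

$$E|\mathbf v'\mathbf z|\le k^{1/2}+C\gamma^{1/2}. \tag{20}$$

We also have $|\mathbf b|\le C\varepsilon/\gamma$. With the sample size (5), we can ensure that $\widehat{\mathbf A}$ is within $\gamma^2$ of $\mathbf A$ and that $\widehat{\mathbf b}$ is within $\gamma\varepsilon_1$ of $\mathbf b$. If $\varepsilon_0$ is small enough in terms of $\gamma$, it follows from (8) that

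$$|\widehat\beta-\beta_0-\varepsilon\mathbf v|\le C\gamma\varepsilon .$$

By Lemma 5, $E|\mathbf v'\mathbf z|$ differs by at most $C\varpi(C\varepsilon)$ from $|\mathbf v|_a$ in case (i), and from $|\mathbf v|_*$ in case (ii). Choose first $\gamma$ and then $\varepsilon_0$ small. Then (20) yields the first inequality in each part of the theorem.

For the second inequalities, apply what we have proved, and Theorem 5(i), with a smaller value $\delta'$ of $\delta$. Since $|\cdot|_*\le|\cdot|_a$, in both cases

$$\|\widehat\beta-\beta_0\|\le\frac{k^{1/2}+\delta'}{1-\delta'}\,B_0(\varepsilon).$$

The factor is at most $k^{1/2}+\delta$ when $\delta'$ is small enough. ∎
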